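# Gradient constraints in the optimal control of random composites: the critical averaging length and a sharp size effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear elliptic control problem on a smooth domain in $\mathbb R^d$, $d=2,3$. The scalar conductivity is built from independent, identically distributed grains of size $\varepsilon$, with values in $[a_-,a_+]$ and positive probability for both extreme values. The gradient of the exact state is constrained either pointwise or in the mean over cells of size $h\to0$. Almost surely, the limit is governed by the length $\ell=\varepsilon|\log\varepsilon|^{1/d}$. If the homogenized constraint is active, the optimal controls converge to the homogenized optimal control if and only if $h/\ell\to\infty$. If $h/\ell\to0$, they converge to zero. For $d=2$ we determine the exact order of this collapse. With smooth coefficients, pointwise constraints and a nonzero target, the optimal state has $L^2$-norm of order $|\log\varepsilon|^{-\frac12+\frac2\pi\arctan\sqrt{a_-/a_+}}$.

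**Mathematics Subject Classification (2020).** Primary 49J20; Secondary 35B27, 35R60, 65N15.

**Keywords.** Elliptic optimal control, gradient constraints, stochastic homogenization, size effect.

## 1. Introduction

Bounds on the gradient of the state are meant to protect a material from damage. Deckelnick and Hinze [7] analyze such bounds for an operator with fixed smooth coefficients. Their mixed finite element scheme imposes the bound only on the mean of the gradient over each element, and in their setting this averaging costs no more than a power of the mesh size.

A real material has grains, and a smooth coefficient is at best its homogenized description. This raises two questions. What becomes of the constrained problem when the grains are small? And how large must the averaging cells be for the homogenized problem to be the correct one?

We answer both for a composite of independent, identically distributed grains of size $\varepsilon$. The conductivity is scalar, lies in $[a_-,a_+]$, and the grains take both extreme values with positive probability. The gradient is constrained in the mean over cells of size $h$, where $h=0$ stands for the pointwise constraint. With

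$$\ell=\varepsilon|\log\varepsilon|^{1/d},\qquad \lambda=\frac4\pi\arctan\sqrt{a_-/a_+}\in(0,1),$$

the following holds almost surely on smooth domains in dimension $d=2,3$.

- If $h\to0$ and $h/\ell\to\infty$, the optimal controls converge to the solution of the homogenized problem (Theorem 3.4).
- If $h/\ell$ stays bounded, the gradient of every limit state remains strictly below the bound. The homogenized problem then gives the wrong answer whenever its constraint is active. If $h/\ell\to0$, the optimal controls tend to zero for every target (Theorem 3.6).
- Let $d=2$ and let the target be nonzero. For $\varepsilon\le h\le\ell$, the norm of the optimal state and the gain achieved by the control have exact order $(h/\ell)^{1-\lambda}$. For smooth coefficients and pointwise constraints, the order is $|\log\varepsilon|^{-(1-\lambda)/2}$ (Theorem 3.9).

The last statement follows from a two-sided maximum norm estimate for the gradient (Theorem 3.8). In particular, for smooth coefficients in the plane and any fixed control $u\ne0$ in $L^q$, $q>2$, the largest gradient has exact order $|\log\varepsilon|^{(1-\lambda)/2}$.

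The reason is that every macroscopic region contains every prescribed arrangement of grains up to a size comparable to $\ell$. Some arrangements focus the gradient, and the admissible controls are too weak to counteract them. Above the length $\ell$ the material behaves everywhere like its homogenized limit.

We take from the scheme in [7] only the averaging of the constraint and keep the state exact; see Section 4 for resolved discretizations. We do not identify the limit when $h/\ell$ tends to a positive number, and we do not determine the rate of collapse for $d=3$.

We end the introduction with related work. Optimality conditions for gradient constraints are due to Casas and Fernández [5]. Error estimates were obtained in [6, 7, 10, 15], and methods based on a fourth order reformulation in [4, 17]. All of these concern a fixed operator. For smooth periodic coefficients, the uniform Lipschitz estimate of Avellaneda and Lin [3] rules out the collapse found here. That local field concentrations must enter homogenized stress constraints was emphasized by Lipton [12].

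Logarithmic size effects in random media were predicted by Duxbury, Beale and Leath [8]. Machta and Guyer [13] derived the exponent $(1-\lambda)/2$ heuristically for the largest current in a planar resistor network, using funnel-shaped defects. Our lower bound implements their idea, and Theorem 3.8 proves the continuum counterpart of their law. We are not aware of an earlier proof. The matching upper bound uses an inequality of Piccinini and Spagnolo [16].

Large-scale regularity for random operators was developed in [1, 2, 9]. Section 3.2 uses ideas from that theory. We prove the version needed here, which holds up to the boundary and down to the length $\ell$.

## 2. Mathematical setting

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded domain with smooth boundary, and let $0<a_-<a_+$. Let $\omega_k$, $k\in\mathbb Z^d$, be independent, identically distributed random variables in $[a_-,a_+]$ with $\mathbb P(\omega_0=a_\pm)>0$. Put

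$$a(x)=\sum_{k\in\mathbb Z^d}\omega_k\,\zeta(x-k).$$

Here $\zeta\ge0$ is measurable, supported in $[-1,1]^d$, invariant under the symmetries of the cube, and satisfies $\sum_k\zeta(\cdot-k)=1$ a.e. The indicator function of the unit cube gives a random checkerboard, while a smooth $\zeta$ gives a smooth coefficient. The parameter $\varepsilon$ runs through $1/3,1/4,\dots$, and $S_\varepsilon u\in H^1_0(\Omega)$ denotes the solution of

$$-\operatorname{div}(a_\varepsilon\nabla y)=u,\qquad a_\varepsilon=a(\cdot/\varepsilon).$$

Write $(v)_T$ for the mean of $v$ over a set $T$. For $0<h\le1$, let $\mathcal T_h$ be a partition of $\Omega$ into open cells, up to a null set, such that for a fixed $c_0>0$

$$\operatorname{diam}T\le h,\qquad |T|\ge c_0h^d,\qquad |\{x\in T:\operatorname{dist}(x,\partial T)<t\}|\le c_0^{-1}th^{d-1}\quad(t>0).$$

Quasi-uniform triangulations with curved boundary faces are an example. Let $\Pi_hv=(v)_T$ on each $T\in\mathcal T_h$, and let $\Pi_0$ be the identity. Given $\alpha,\delta>0$ and $y_0\in L^2(\Omega)$, our problem is

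$$\min_{u\in K}J_\varepsilon(u)=\frac12\int_\Omega|S_\varepsilon u-y_0|^2+\frac\alpha r\int_\Omega|u|^r\quad\text{subject to}\quad\|\Pi_h\nabla S_\varepsilon u\|_{L^\infty}\le\delta.\tag{2.1}$$

As in [7] there are two cases:

**(I)** $K=\{u\in L^\infty(\Omega):u_a\le u\le u_b\}$ with constants $u_a<0<u_b$, and $r=2$;

**(II)** $K=L^r(\Omega)$ with $r>d$.

Set $q=4$ in case (I), $q=r$ in case (II), and $\beta=1-d/q$. The feasible set is closed, convex and contains $0$. Hence (2.1) has a unique solution $u_\varepsilon$, with state $y_\varepsilon=S_\varepsilon u_\varepsilon$. Writing $\|\cdot\|$ for the $L^2(\Omega)$-norm and comparing with $u=0$, we get

$$\|u_\varepsilon\|_{L^q}\le C,\qquad 0\le J_\varepsilon(0)-J_\varepsilon(u_\varepsilon)\le\|y_0\|\,\|y_\varepsilon\|-\frac\alpha r\|u_\varepsilon\|_{L^r}^r.\tag{2.2}$$

Constants $c,C>0$ are deterministic and independent of $\varepsilon$, $h$ and $\mathcal T_h$.

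We need one result from stochastic homogenization. Call $L=4\cdot3^m$, $m\in\mathbb N_0$, *admissible*, and let $\mathcal Q_L$ consist of the cubes $L(k+(-\frac12,\frac12)^d)$, $k\in\mathbb Z^d$. Define symmetric matrices by

$$\xi\cdot A(Q)\xi=\min_{\phi\in H^1_0(Q)}\big(a|\xi+\nabla\phi|^2\big)_Q,\qquad \xi\cdot A^*(Q)\xi=\max_{v\in H^1(Q)}\big(2\xi\cdot\nabla v-a|\nabla v|^2\big)_Q.$$

**Theorem 2.1** ([1, Theorem 2.4], see also [2]). *There are $\bar a\in[a_-,a_+)$ and $\gamma\in(0,1]$ such that the uniformly bounded random variables*

$$X(Q)=|A(Q)-\bar aI|+|A^*(Q)-\bar a^{-1}I|$$

*satisfy $\mathbb E X(Q)\le CL^{-\gamma}$ for all admissible $L$ and $Q\in\mathcal Q_L$.*

The cited theorem is applied to $a(4\,\cdot)$, which is $\mathbb Z^d$-stationary with unit range of dependence. The homogenized matrix is scalar by cubic symmetry, and $\bar a\le\mathbb E\omega_0<a_+$ because $A(Q)\le(a)_QI$.

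Let $Su\in H^1_0(\Omega)$ solve $-\bar a\Delta y=u$, so that $\|Su\|_{C^{1,\beta}}\le C\|u\|_{L^q}$. The *homogenized problem* is

$$\min_{u\in K}J(u)=\frac12\int_\Omega|Su-y_0|^2+\frac\alpha r\int_\Omega|u|^r\quad\text{subject to}\quad\|\nabla Su\|_{L^\infty}\le\delta.\tag{2.3}$$

It is of the type studied in [7]. We denote its solution by $\bar u$ and put $\bar y=S\bar u$.

Functions on $\Omega$ are extended by zero, and we use the notation

$$\|v\|_{x,\rho}=\big(|v|^2\big)_{B_\rho(x)}^{1/2},\qquad \operatorname{osc}_{x,\rho}v=\rho^{-1}\min_{c\in\mathbb R}\|v-c\|_{x,\rho}.$$

**Theorem 2.2** (Piccinini and Spagnolo [16]). *If $b:(0,2\pi)\to[a_-,a_+]$ is measurable and $v$ is a $2\pi$-periodic $H^1$-function with $\int_0^{2\pi} bv=0$, then $\lambda^2\int_0^{2\pi} bv^2\le\int_0^{2\pi} b|v'|^2$.*

As in [16], this gives a decay estimate. Let $d=2$, and let $\operatorname{div}(b\nabla w)=0$ in $B_\rho(x)$ with a scalar coefficient $b\in[a_-,a_+]$. For a.e. $s$, the energy $E(s)=\int_{B_s(x)}b|\nabla w|^2$ equals $\int_{\partial B_s(x)}b(w-c)\partial_\nu w$ for any constant $c$. Taking for $c$ the weighted mean on the circle gives $E(s)\le\frac s{2\lambda}E'(s)$. Therefore

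$$\|\nabla w\|_{x,s}\le C(\rho/s)^{1-\lambda}\|\nabla w\|_{x,\rho},\qquad 0<s\le\rho.\tag{2.4}$$

The next lemma relates cell means to oscillations.

**Lemma 2.3.** *Let $v\in H^1_{\rm loc}(\mathbb R^d)$.*

*(a) If $x\in T\in\mathcal T_h$, then $|(\nabla v)_T|\le C\big(\operatorname{osc}_{x,h}v\cdot\|\nabla v\|_{x,h}\big)^{1/2}$.*

*(b) If $\rho>h\ge0$ and $B_{2\rho}(x)\subset\Omega$, then $\operatorname{osc}_{x,\rho}v\le C\|\Pi_h\nabla v\|_{L^\infty}+C\frac h\rho\|\nabla v\|_{x,2\rho}$.*

*Proof.* (a) Let $\chi=\min\{1,\operatorname{dist}(\cdot,\partial T)/t\}$ on $T$. Write $\nabla v=\chi\nabla v+(1-\chi)\nabla v$ and integrate the first term by parts. This yields

$$|(\nabla v)_T|\le C(h/t)^{1/2}\operatorname{osc}_{x,h}v+C(t/h)^{1/2}\|\nabla v\|_{x,h},$$

and we optimize over $t$.

(b) Every $g\in L^2(B_\rho(x))$ with mean zero is the divergence of some $V\in H^1_0(B_\rho(x))^d$ with $\rho^{-1}\|V\|+\|\nabla V\|\le C\|g\|$. We have

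$$-\int vg=\int\Pi_h\nabla v\cdot V+\int\nabla v\cdot(V-\Pi_hV).$$

The function $V-\Pi_hV$ vanishes outside $B_{2\rho}(x)$. Poincaré's inequality on balls of radius $h$ around the cells gives $\|V-\Pi_hV\|\le Ch\|\nabla V\|$. The claim follows by duality. ∎

## 3. Analysis of the averaged constraint

### 3.1. Typical realizations

Put $R=|\log\varepsilon|^{1/d}$, so that $\ell=\varepsilon R$. A *pattern* is either the constant function $b\equiv a_+$ or one of the finitely many *funnels*

$$b(z)=a_+\ \text{ if }\pm z_iz_j>0,\qquad b(z)=a_-\ \text{ otherwise}\qquad(i<j).$$

The *axis* of this funnel is $(e_i\pm e_j)/\sqrt2$. Every unit vector has a component of modulus at least $1/2$ along one of these axes.

**Lemma 3.1.** *There are deterministic constants $\sigma\in(0,\beta]$ and $c_*\in(0,1)$ such that, almost surely, the following holds for all sufficiently small $\varepsilon$.*

*(a) For every $x\in\bar\Omega$ and $\rho\ge\ell$ there is an admissible $L$ with*

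$$\frac{\varepsilon L}\rho+\Big(\frac{\varepsilon L}\rho\Big)^d\sum_{Q\in\mathcal Q_L,\ \varepsilon Q\subset B_\rho(x)}X(Q)\le C\Big(\frac\ell\rho\Big)^{4\sigma}.\tag{3.1}$$

*(b) For every pattern $b$ and every $x_0\in\bar\Omega$ there is a point $x=\varepsilon k$, $k\in\mathbb Z^d$, with $|x-x_0|\le C\sqrt\varepsilon$ and $B_{\sqrt\varepsilon}(x)\subset\Omega$, such that*

$$\omega_{k+l}=b(l)\quad\text{for all }l\in\mathbb Z^d\text{ with }|l|\le c_*R+2,\tag{3.2}$$

$$(L/R)^d\sum X(Q)\le R^{-\gamma/8}.\tag{3.3}$$

*In (3.3), $L$ is the smallest admissible number with $L\ge R^{1/2}$. The sum runs over the $Q\in\mathcal Q_L$ contained in $B_{NR}(k)\setminus B_{c_*R+4}(k)$, where $N=R^{\gamma/(4d)}$.*

*Proof.* (a) After enlarging the ball by a factor of at most $4$, it suffices to treat $x=\varepsilon k$ with $|k|\le C/\varepsilon$ and $\rho=2^j\ell$, $j\ge0$. Choose an admissible $L\in[2^{j/4},4\cdot2^{j/4}]$ and put $n=(2^jR/L)^d$.

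The sum in (3.1) has at most $Cn$ uniformly bounded terms, which split into $2^d$ families of independent variables. By Theorem 2.1 and Hoeffding's inequality, it exceeds $(C+t)L^{-\gamma}n$ with probability at most

$$2^d\exp(-ct^2L^{-2\gamma}n)\le2^d\exp(-c't^22^j|\log\varepsilon|).$$

Here we used $\gamma\le1$ and $d-(d+2)/4\ge1$. For a large fixed $t$, the sum of these probabilities over $j$ and $k$ is at most $C\varepsilon^2$. The Borel–Cantelli lemma gives (3.1) with $\sigma=\min\{\gamma/16,\beta\}$.

(b) For a given $k$, the event (3.2) prescribes at most $C(c_*R+2)^d$ variables. If $c_*$ and $\varepsilon$ are small, its probability is at least $\varepsilon^{1/4}$. The left side of (3.3) has expectation at most $CN^dL^{-\gamma}\le CR^{-\gamma/4}$, so (3.3) has probability at least $1/2$ for small $\varepsilon$. The two events involve disjoint sets of variables, all with indices in $B_{R^2+2}(k)$.

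A ball of radius $\varepsilon^{-1/2}$ contains at least $\varepsilon^{-1/2}$ lattice points $k$ for which these index sets are pairwise disjoint. The probability that none of them satisfies both conditions is at most $\exp(-\varepsilon^{-1/4}/2)$.

We apply this to the $O(\varepsilon^{-d})$ balls centred at lattice points $k_1$ with $B_{2\sqrt\varepsilon}(\varepsilon k_1)\subset\Omega$, and to all patterns. Every $x_0\in\bar\Omega$ lies within distance $C\sqrt\varepsilon$ of such a point $\varepsilon k_1$. The Borel–Cantelli lemma completes the proof. ∎

From now on we fix a realization for which Lemma 3.1 holds, and $\varepsilon$ is always sufficiently small. All subsequent statements therefore hold almost surely, simultaneously for all partitions. The threshold for $\varepsilon$ may depend on the realization.

### 3.2. Averaging above the critical length

Throughout this subsection, $u\in L^q(\Omega)$, $w=S_\varepsilon u$, $y=Su$ and $F=(a_\varepsilon-\bar a)\nabla w$. Part (a) of the next lemma is a standard coarse-graining inequality, cf. [1, Chapter 2].

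**Lemma 3.2.** *(a) If $Q\in\mathcal Q_L$ and $Q'=\varepsilon Q\subset\Omega$, then*

$$|(F)_{Q'}|\le CX(Q)^{1/2}\big(|\nabla w|^2\big)_{Q'}^{1/2}+C\varepsilon L\big(|u|^2\big)_{Q'}^{1/2}.$$

*(b) Let $x\in\bar\Omega$, $\rho\ge\ell$ and $U=B_\rho(x)\cap\Omega$. For every $V\in(H^1\cap L^4)(U)^d$,*

$$\Big|\int_UF\cdot V\Big|\le C\rho^d\Big(\frac\ell\rho\Big)^\sigma\big(\|\nabla w\|_{x,\rho}+\rho^\beta\|u\|_{L^q}\big)\,[V]_\rho,$$

*where $[V]_\rho=\rho^{-d/4}\|V\|_{L^4(U)}+\rho^{1-d/2}\|\nabla V\|_{L^2(U)}$.*

*Proof.* (a) Let $|\xi|=1$. Let $v=\xi\cdot x+\phi$ correspond to the minimizer defining $\xi\cdot A(Q)\xi$, and let $v^*$ be the maximizer defining $A^*(Q)$ for the vector $\bar a\xi$. Both are rescaled to $Q'$. Then

$$(a_\varepsilon\nabla v^*\cdot\nabla\varphi)_{Q'}=\bar a\xi\cdot(\nabla\varphi)_{Q'}\quad\text{for all }\varphi\in H^1(Q').$$

Consequently,

$$\big(a_\varepsilon|\nabla(v-v^*)|^2\big)_{Q'}=\xi\cdot A(Q)\xi-2\bar a+\bar a^2\,\xi\cdot A^*(Q)\xi\le CX(Q).$$

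Testing the equation for $w$ with $\phi$ gives

$$\xi\cdot(F)_{Q'}=\big(a_\varepsilon\nabla(v-v^*)\cdot\nabla w\big)_{Q'}-(u\phi)_{Q'}.$$

Since $(\phi^2)_{Q'}^{1/2}\le C\varepsilon L$, the claim follows.

(b) Take $L$ from Lemma 3.1(a) and put $\vartheta=(\ell/\rho)^{4\sigma}\le1$. The cubes $Q'=\varepsilon Q\subset U$ cover $U$ up to a set of measure at most $C\vartheta\rho^d$. By Hölder's inequality, that set contributes at most $C\rho^d\vartheta^{1/4}\|\nabla w\|_{x,\rho}[V]_\rho$.

Replacing $V$ by $(V)_{Q'}$ on each cube costs at most $C\rho^d\vartheta\|\nabla w\|_{x,\rho}[V]_\rho$, by Poincaré's inequality. For the remaining sum we use (a), Hölder's inequality with exponents $4,2,4$, and $X^2\le CX$. With (3.1) this gives

$$\sum|Q'|\,|(F)_{Q'}|\,|(V)_{Q'}|\le C\rho^d\big(\vartheta^{1/4}\|\nabla w\|_{x,\rho}+\vartheta\rho\|u\|_{x,\rho}\big)[V]_\rho.$$

Finally, $\rho\|u\|_{x,\rho}\le C\rho^\beta\|u\|_{L^q}$. ∎

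Let $\rho_0=1+2\operatorname{diam}\Omega$ and

$$m_x(\rho)=|\nabla y(x)|+\rho^{\sigma/2}\|u\|_{L^q}.$$

**Lemma 3.3.** *For $x\in\bar\Omega$ and $\ell\le\rho\le\rho_0$,*

$$\|\nabla w\|_{x,\rho}\le Cm_x(\rho),\qquad \operatorname{osc}_{x,\rho}(w-y)\le C(\ell/\rho)^\sigma m_x(\rho).\tag{3.4}$$

*In particular,*

$$\|S_\varepsilon u-Su\|\le C\ell^\sigma\|u\|_{L^q}.\tag{3.5}$$

*Proof.* Let $g\in L^2(B_\rho(x))$ have mean zero and $\|g\|_{x,\rho}=1$, and put $\varphi=S(g|_\Omega)$. The equations for $w$ and $y$ imply

$$\int(w-y)g=-\int_\Omega F\cdot\nabla\varphi.$$

Choose a partition of unity $(\chi_j)_{j\ge0}$ with $|\nabla\chi_j|\le C(2^j\rho)^{-1}$, where $\chi_0$ is supported in $B_{4\rho}(x)$ and $\chi_j$ in $B_{2^{j+2}\rho}(x)\setminus B_{2^j\rho}(x)$ for $j\ge1$. We claim that

$$[\chi_j\nabla\varphi]_{2^{j+2}\rho}\le C\rho\,2^{-jd}.\tag{3.6}$$

The Green function $\Gamma$ of $-\bar a\Delta$ in $\Omega$ satisfies

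$$|\nabla_{x'}^k\nabla_z^l\Gamma(x',z)|\le C|x'-z|^{2-d-k-l}\qquad(k=0,1;\ l=1,2),$$

see [11]. For $j=0$, (3.6) follows from $\|D^2\varphi\|\le C\|g\|$ and Young's convolution inequality, because $|z|^{1-d}$ is locally in $L^{4/3}$.

For $j\ge1$, extend $\nabla_z^l\Gamma(\cdot,z)$ by zero outside $\Omega$. If $z\in\Omega\cap\operatorname{supp}\chi_j$, this function is Lipschitz on $B_\rho(x)$ with constant $C(2^j\rho)^{1-d-l}$. Since $g$ has mean zero, we get $|\nabla^l\varphi(z)|\le C\rho^{d+1}(2^j\rho)^{1-d-l}$, which proves (3.6).

Lemma 3.2(b) and duality now yield

$$\operatorname{osc}_{x,\rho}(w-y)\le C\sum_{j\ge0,\ 2^j\rho\le\rho_0}\Big(\frac\ell{2^j\rho}\Big)^\sigma\Big(\|\nabla w\|_{x,2^{j+2}\rho}+(2^j\rho)^\beta\|u\|_{L^q}\Big).\tag{3.7}$$

We combine this with Caccioppoli's inequality in the form

$$\|\nabla w\|_{x,\rho}\le C\big(\operatorname{osc}_{x,4\rho}w+\rho^\beta\|u\|_{L^q}\big),\qquad\rho\le\tfrac14.$$

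If $B_{2\rho}(x)\subset\Omega$, this is the interior inequality. Otherwise $w$ vanishes on a fixed fraction of $B_{4\rho}(x)$, so $\|w\|_{x,4\rho}\le C\rho\operatorname{osc}_{x,4\rho}w$ and the boundary inequality applies.

Assume $u\neq0$. For $M\ge1$ consider the finite number

$$\Theta=\sup_{\rho\ge M\ell}\|\nabla w\|_{x,\rho}/m_x(\rho).$$

For $\rho\ge1/4$ the quotient is bounded by the energy estimate. For smaller $\rho$ we use Caccioppoli's inequality, (3.7), and the bounds

$$\operatorname{osc}_{x,4\rho}y\le Cm_x(\rho),\qquad m_x(2^j\rho)\le2^{j\sigma/2}m_x(\rho).$$

We obtain $\Theta\le C+CM^{-\sigma}\Theta$, hence $\Theta\le C$ for a large fixed $M$. Enlarging the ball extends the bound to $\ell\le\rho\le M\ell$. This proves the first estimate in (3.4), and (3.7) then gives the second. Taking $\rho=\rho_0$ gives (3.5), because $w-y$ vanishes outside $\Omega$. ∎

**Theorem 3.4.** *In both cases (I) and (II), almost surely for small $\varepsilon$ and all $h\in[\ell,1]$,*

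$$\|u_\varepsilon-\bar u\|_{L^r}^r+\|y_\varepsilon-\bar y\|^2\le C\big(h^\beta+(\ell/h)^{\sigma/2}\big).$$

*Proof.* Put $\eta=h^\beta+(\ell/h)^{\sigma/2}$. Lemma 2.3(a), Lemma 3.3 and the Hölder continuity of $\nabla Su$ give

$$\|\Pi_h\nabla S_\varepsilon u-\nabla Su\|_{L^\infty}+\|S_\varepsilon u-Su\|\le C\eta\|u\|_{L^q}\qquad(u\in L^q(\Omega)).$$

We now compare the functionals, as in [15]. With $t=(1+C\eta)^{-1}$, the control $t\bar u$ is feasible for (2.1), and $tu_\varepsilon$ is feasible for (2.3). Hence

$$J(tu_\varepsilon)\le J_\varepsilon(u_\varepsilon)+C\eta\le J_\varepsilon(t\bar u)+C\eta\le J(\bar u)+C\eta.$$

Since $r\ge2$, the optimality of $\bar u$ implies

$$J(v)-J(\bar u)\ge\tfrac12\|Sv-\bar y\|^2+c\|v-\bar u\|_{L^r}^r$$

for every $v$ feasible for (2.3). Take $v=tu_\varepsilon$ and use (3.5). ∎

### 3.3. Averaging at or below the critical length

For a pattern $b$, let $\hat b=b$ in $B_1(0)$ and $\hat b=\bar a$ outside. For $\xi\in\mathbb R^d$ consider

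$$\operatorname{div}(\hat b\nabla W)=0\ \text{ in }\mathbb R^d,\qquad W(z)-\xi\cdot z\to0\ \text{ as }|z|\to\infty.\tag{3.8}$$

By the maximum principle there is at most one solution in $H^1_{\rm loc}$.

**Lemma 3.5.** *Let $\varepsilon\to0$ along a sequence, and let $v_\varepsilon\in L^q(\Omega)$ satisfy*

$$\|\nabla Sv_\varepsilon\|_{L^\infty}=1,\qquad\|v_\varepsilon\|_{L^q}\le\varepsilon^{-\sigma/4}.$$

*Put $\rho=c_*\ell$. After passing to a subsequence, there is a unit vector $\xi$ with the following property. For every pattern $b$ there are points $x_\varepsilon$ as in Lemma 3.1(b) and constants $c_\varepsilon$ such that*

$$W_\varepsilon(z)=\rho^{-1}(S_\varepsilon v_\varepsilon)(x_\varepsilon+\rho z)-c_\varepsilon$$

*converges weakly in $H^1_{\rm loc}(\mathbb R^d)$ to the solution $W$ of (3.8). Moreover, for each $t\ge1/c_*$,*

$$\limsup_{\varepsilon\to0}\|\nabla W_\varepsilon\|_{0,t}\le C,\qquad\limsup_{\varepsilon\to0}\operatorname{osc}_{0,t}(W_\varepsilon-\xi\cdot z)\le Ct^{-\sigma}.\tag{3.9}$$

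*Proof.* Choose $x_\varepsilon^0\in\bar\Omega$ with $|\nabla Sv_\varepsilon(x_\varepsilon^0)|=1$, and pass to a subsequence along which these gradients converge to some $\xi$. Let $x_\varepsilon$ be given by Lemma 3.1(b) for $x_0=x_\varepsilon^0$.

On $B_{\sqrt\varepsilon}(x_\varepsilon)$, the function $\nabla Sv_\varepsilon$ differs from $\nabla Sv_\varepsilon(x_\varepsilon^0)$ by at most $C\varepsilon^{\beta/2-\sigma/4}\to0$. Also $m_{x_\varepsilon}(t\rho)\to1$ for each fixed $t$. Thus (3.9) follows from (3.4). After subtracting means, a subsequence of $W_\varepsilon$ converges weakly to some $W$.

The rescaled right-hand sides tend to zero locally in $L^q$, since $\rho^\beta\|v_\varepsilon\|_{L^q}\to0$. Let $\hat a_\varepsilon$ be the rescaled coefficient. By (3.2), it agrees with $b$ in $B_1(0)$ outside the $\varepsilon/\rho$-neighbourhood of the interfaces of $b$. Hence $\hat a_\varepsilon\nabla W_\varepsilon\rightharpoonup b\nabla W$ in $B_1(0)$.

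The cubes in (3.3) have rescaled side length $L/(c_*R)\to0$. They cover any bounded part of $\{|z|>1\}$ up to a set of vanishing measure. Splitting the integral as in the proof of Lemma 3.2(b), and using Lemma 3.2(a) with (3.3), we find

$$\int_{|z|>1}(\hat a_\varepsilon-\bar a)\nabla W_\varepsilon\cdot\nabla\varphi\to0\qquad(\varphi\in C_c^\infty(\mathbb R^d)).$$

Therefore $\operatorname{div}(\hat b\nabla W)=0$ in $\mathbb R^d$.

The function $W-\xi\cdot z$ is harmonic for $|z|>1$, and its gradient is $O(|z|^{-\sigma})$ by (3.9). Its flux through large spheres vanishes. Its expansion in spherical harmonics therefore consists of a constant and decaying terms. We absorb the constant into $c_\varepsilon$. ∎

We next describe $W$ for the two kinds of pattern.

*The constant pattern.* For $|z|>1$,

$$W(z)=\big(1-\kappa|z|^{-d}\big)\,\xi\cdot z,\qquad\kappa=\frac{a_+-\bar a}{a_++(d-1)\bar a}>0,$$

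and $W=(1-\kappa)\,\xi\cdot z$ inside the ball. For $|\xi|=1$ this gives

$$\xi\cdot\nabla W(z)=1+\kappa|z|^{-d}\Big(d\,\frac{(\xi\cdot z)^2}{|z|^2}-1\Big),\qquad|z|>1.\tag{3.10}$$

*A funnel.* Rotate the coordinates so that the axis is $e_1$ and $b=a_+$ exactly where $|z_1|>|z_2|$. Let $(s,\theta)$ be polar coordinates in the $(z_1,z_2)$-plane. Define

$$g(\theta)=\begin{cases}\cos(\lambda\theta),&0\le\theta\le\pi/4,\\ \cot(\lambda\pi/4)\,\sin\big(\lambda(\pi/2-\theta)\big),&\pi/4\le\theta\le\pi/2,\end{cases}$$

and extend $g$ to be even in $z_2$ and odd in $z_1$. The identity $\tan^2(\lambda\pi/4)=a_-/a_+$ makes $bg'$ continuous, so

$$(bg')'=-\lambda^2bg,\qquad g>0\ \text{ on }(-\pi/2,\pi/2).\tag{3.11}$$

Suppose $\xi_1\ne0$. Since $\hat b$ is even in $z_1$, the part of $W$ that is odd in $z_1$ equals $\xi_1W^*$, where $W^*$ is the solution of (3.8) for $\xi=e_1$. The maximum principle gives $W^*>0$ in $\{z_1>0\}$.

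The function $W^*$ is not Lipschitz near the origin. To see this, fix $\mu\in(\lambda,1)$ and let $\underline W=s^\mu g(\theta)\cos(\pi z_3)$, with $z_3=0$ if $d=2$. By (3.11), $\underline W$ is a subsolution in

$$\{z_1>0,\ s<s_0,\ |z_3|<1/2\},\qquad s_0=\tfrac1{\pi}\sqrt{\mu^2-\lambda^2}.$$

It vanishes on the flat parts of the boundary of this set. On the curved part, $W^*\ge c\,\underline W$ by positivity and Hopf's lemma, which applies because $b$ is constant near $\{z_1=0,\ s=s_0\}$. By comparison, $W^*(se_1)\ge cs^\mu$ for small $s$, while $W^*(0)=0$.

**Theorem 3.6.** *In both cases (I) and (II), the following holds almost surely along any sequence $\varepsilon\to0$ with $h=h(\varepsilon)\ge0$.*

*(a) If $h/\ell\to0$, then $u_\varepsilon\to0$ in $L^r(\Omega)$ and $y_\varepsilon\to0$ in $L^2(\Omega)$.*

*(b) If $h/\ell$ is bounded, every weak accumulation point $u^*$ of $(u_\varepsilon)$ in $L^q(\Omega)$ satisfies $\|\nabla Su^*\|_{L^\infty}<\delta$.*

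*(c) If $h\to0$ and $\|\nabla\bar y\|_{L^\infty}=\delta$, then $u_\varepsilon\to\bar u$ in $L^r(\Omega)$ if and only if $h/\ell\to\infty$.*

*Proof.* Put $M_\varepsilon=\|\nabla Su_\varepsilon\|_{L^\infty}$. If $M_\varepsilon\to M>0$ along a subsequence, Lemma 3.5 applies to $v_\varepsilon=u_\varepsilon/M_\varepsilon$, by (2.2). The means of $\nabla W_\varepsilon$ over the rescaled cells then have modulus at most $\delta/M_\varepsilon$.

(a) Suppose that such a subsequence exists, and choose a funnel with $|\xi_1|\ge1/2$. The rescaled cell size tends to zero, so the cell means of $\nabla W_\varepsilon$ converge weakly to $\nabla W$. Hence $|\nabla W|\le\delta/M$. Then $W^*$ is Lipschitz, a contradiction. So $M_\varepsilon\to0$. Now (3.5) gives $\|y_\varepsilon\|\to0$, and (2.2) gives $\|u_\varepsilon\|_{L^r}\to0$.

(b) Let $u_\varepsilon\rightharpoonup u^*$. By compactness, $M_\varepsilon\to M=\|\nabla Su^*\|_{L^\infty}$, and we may assume $M>0$. In view of (a), we may also assume $h/(c_*\ell)\to\tau\in(0,\infty)$.

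Choose the constant pattern and let $z_0=(2+6\tau)\xi$. By (3.10), $\xi\cdot\nabla W\ge1+c_\tau$ on $B_{2\tau}(z_0)$ for some $c_\tau>0$. For small $\varepsilon$ this ball contains a rescaled cell $T_\varepsilon$. Since $W_\varepsilon\to W$ strongly in $L^2_{\rm loc}$, Lemma 2.3(a) gives $(\nabla W_\varepsilon-\nabla W)_{T_\varepsilon}\to0$. Therefore $1+c_\tau\le\delta/M$.

(c) Combine Theorem 3.4 with (b), applied to subsequences. ∎

### 3.4. The exact order in two dimensions

From now on $d=2$, so that $\ell=\varepsilon|\log\varepsilon|^{1/2}$.

**Lemma 3.7.** *Let $w=S_\varepsilon u$, $x\in\bar\Omega$ and $\varepsilon\le s\le\ell$. Then*

$$\|\nabla w\|_{x,s}\le C(\ell/s)^{1-\lambda}m_x(\ell).$$

*Proof.* Suppose first that $B_\ell(x)\subset\Omega$. Write $w=w_1+w_2$, where $\operatorname{div}(a_\varepsilon\nabla w_1)=0$ and $w_2\in H^1_0(B_\ell(x))$. The energy estimate gives $\|\nabla w_2\|_{x,\ell}\le C\ell^\beta\|u\|_{L^q}$, and hence

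$$\|\nabla w_2\|_{x,s}\le CR\,\ell^\beta\|u\|_{L^q}\le Cm_x(\ell).$$

For $w_1$ we use (2.4) and (3.4).

Near the boundary, flatten $\partial\Omega$ locally by a conformal map. Finitely many such maps suffice, and they and their inverses are smooth up to the boundary. The transformed coefficient is again scalar with values in $[a_-,a_+]$, and the transformed right-hand side has comparable $L^q$-norm. Reflect the coefficient evenly, and the solution and right-hand side oddly. The previous argument then applies, using (3.4) at a radius comparable to $\ell$. ∎

In the two remaining theorems we assume

$$0\le h\le\ell,\qquad\text{and }\zeta\text{ is smooth if }h<\varepsilon,\tag{3.12}$$

and we put

$$G=\Big(\frac{\ell}{\max\{h,\varepsilon\}}\Big)^{1-\lambda}.$$

**Theorem 3.8.** *Let $d=2$ and $q>2$. Almost surely, for small $\varepsilon$, all $h$ satisfying (3.12) and all $u\in L^q(\Omega)$,*

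$$cG\|\nabla Su\|_{L^\infty}-\varepsilon^{\sigma/8}\|u\|_{L^q}\le\|\Pi_h\nabla S_\varepsilon u\|_{L^\infty}\le CG\|\nabla Su\|_{L^\infty}+\varepsilon^{\sigma/8}\|u\|_{L^q}.$$

*Proof. Upper bound.* If $h\ge\varepsilon$, use $|(\nabla w)_T|\le C\|\nabla w\|_{x,h}$ for $x\in T$, and Lemma 3.7. If $h<\varepsilon$, the coefficient is smooth on the scale $\varepsilon$. The local $W^{2,q}$-estimate, in the interior or at the boundary, gives

$$|\nabla w(x)|\le C\big(\|\nabla w\|_{x,\varepsilon}+\varepsilon^\beta\|u\|_{L^q}\big),$$

and we use Lemma 3.7 with $s=\varepsilon$. Since $G\le|\log\varepsilon|$, the terms containing $\|u\|_{L^q}$ are at most $\varepsilon^{\sigma/8}\|u\|_{L^q}$ for small $\varepsilon$.

*Lower bound.* For small $\varepsilon$, the left side is nonpositive unless $\|u\|_{L^q}\le\varepsilon^{-\sigma/4}\|\nabla Su\|_{L^\infty}$. It therefore suffices to find a deterministic $c>0$ such that every sequence $(v_\varepsilon)$ as in Lemma 3.5, with arbitrary partitions satisfying (3.12), has a subsequence along which

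$$P_\varepsilon:=\|\Pi_h\nabla S_\varepsilon v_\varepsilon\|_{L^\infty}\ge cG.\tag{3.13}$$

Choose a funnel with $|\xi_1|\ge1/2$, and put $\rho=c_*\ell$ and $\varepsilon'=\varepsilon/\rho$. In $B_1(0)$ we have

$$-\operatorname{div}(\hat a_\varepsilon\nabla W_\varepsilon)=f_\varepsilon,\qquad\|f_\varepsilon\|_{L^q(B_1)}\to0,$$

and $\hat a_\varepsilon=b$ outside two strips of width $2\varepsilon'$. Lemma 3.7 gives

$$\|\nabla W_\varepsilon\|_{0,s}\le Cs^{\lambda-1},\qquad\varepsilon'\le s\le1.\tag{3.14}$$

We follow the coefficient of the singular function $s^\lambda g$ from the scale $1$ down to the scale of the cells. Define

$$\Phi_s(v)=s^{-\lambda}\int_0^{2\pi}b(\theta)g(\theta)\,v(s,\theta)\,d\theta.$$

This functional vanishes on constants. The multiplicative trace inequality therefore gives

$$|\Phi_s(v)|\le Cs^{1-\lambda}\big(\operatorname{osc}_{0,s}v\cdot\|\nabla v\|_{0,s}\big)^{1/2}\le Cs^{1-\lambda}\|\nabla v\|_{0,s}.\tag{3.15}$$

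If $v\in H^1(B_s(0))$ and $\operatorname{div}(b\nabla v)=0$, then $\Phi_t(v)$ is independent of $t\in(0,s]$. Indeed, by (3.11) the function $\psi(t)=t^\lambda\Phi_t(v)$ solves $(t\psi')'=\lambda^2\psi/t$, and finite energy excludes the solution $t^{-\lambda}$.

Since $bg$ is odd in $z_1$ and $W^*$ has the sign of $z_1$,

$$\lim_{\varepsilon\to0}|\Phi_{1/2}(W_\varepsilon)|=|\xi_1|\,\Phi_{1/2}(W^*)\ge c_1,\tag{3.16}$$

where $c_1>0$ depends only on $a_\pm$ and $\bar a$.

Let $\varepsilon'\le s\le1/2$. Meyers' estimate [14] provides $p>2$ such that

$$\big(|\nabla W_\varepsilon|^p\big)_{B_s(0)}^{1/p}\le C\big(\|\nabla W_\varepsilon\|_{0,2s}+s^\beta\|f_\varepsilon\|_{L^q}\big)\le Cs^{\lambda-1}.$$

Let $\tilde W$ solve $\operatorname{div}(b\nabla\tilde W)=0$ in $B_s(0)$ with the boundary values of $W_\varepsilon$. The strips occupy a fraction at most $C\varepsilon'/s$ of this ball. With $\vartheta=\frac12-\frac1p$, the energy estimate and Hölder's inequality give

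$$\|\nabla(W_\varepsilon-\tilde W)\|_{0,s}\le C(\varepsilon'/s)^\vartheta s^{\lambda-1}+Cs^\beta\|f_\varepsilon\|_{L^q}.$$

We have $\Phi_s(W_\varepsilon)=\Phi_s(\tilde W)=\Phi_{s/2}(\tilde W)$. By (3.15), therefore,

$$|\Phi_{s/2}(W_\varepsilon)-\Phi_s(W_\varepsilon)|\le C(\varepsilon'/s)^\vartheta+Cs^{\beta+1-\lambda}\|f_\varepsilon\|_{L^q}.$$

Sum over dyadic radii and use (3.16). For a sufficiently large deterministic $N_0$ and small $\varepsilon$, we obtain $|\Phi_s(W_\varepsilon)|\ge c_1/2$ for all dyadic $s\in[N_0\varepsilon',1/2]$. By (3.14) and (3.15), these radii satisfy

$$\operatorname{osc}_{0,s}W_\varepsilon\ge c_2s^{\lambda-1}.\tag{3.17}$$

Fix $N\ge \max\{N_0,2\}$, and let $s$ be the smallest integer power of $2$ with $s\ge N\max\{h,\varepsilon\}/\rho$. If $s\le1/2$, then Lemma 2.3(b), (3.14) and (3.17) give

$$c_2s^{\lambda-1}\le CP_\varepsilon+CN^{-1}s^{\lambda-1}.$$

We choose $N$ so large that the last term can be absorbed. Then $P_\varepsilon\ge cs^{\lambda-1}\ge cG$.

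If $s>1/2$, then $G\le C$. In this case we apply Lemma 2.3(b) at a large fixed radius $t$. By (3.9) and $h\le\ell$,

$$c-Ct^{-\sigma}-o(1)\le\operatorname{osc}_{0,t}W_\varepsilon\le CP_\varepsilon+Ct^{-1}.$$

Hence $P_\varepsilon\ge c\geq c'G$. This proves (3.13). ∎

**Theorem 3.9.** *Let $d=2$ and $y_0\ne0$. In both cases (I) and (II), almost surely for small $\varepsilon$ and all $h$ satisfying (3.12),*

$$cG^{-1}\le\|y_\varepsilon\|\le CG^{-1},\qquad cG^{-1}\le J_\varepsilon(0)-J_\varepsilon(u_\varepsilon)\le CG^{-1}.$$

*Proof.* The feasibility of $u_\varepsilon$, (2.2) and the lower bound of Theorem 3.8 imply $\|\nabla Su_\varepsilon\|_{L^\infty}\le CG^{-1}$. By (3.5) and $G\le|\log\varepsilon|$,

$$\|y_\varepsilon\|\le CG^{-1}+C\ell^\sigma\le CG^{-1}.$$

For the converse, choose $\varphi\in C_c^\infty(\Omega)$ with $\int y_0\varphi=2$, and put $v=-\bar a\Delta\varphi$. By (3.5), $\int y_0S_\varepsilon v\ge1$ for small $\varepsilon$. The upper bound of Theorem 3.8 shows that $tG^{-1}v$ is feasible for (2.1) whenever $0<t\le t_0$, with $t_0\in(0,1]$ deterministic. Since $G\ge1$ and $r\ge2$,

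$$J_\varepsilon(0)-J_\varepsilon(u_\varepsilon)\ge J_\varepsilon(0)-J_\varepsilon(tG^{-1}v)\ge(t-Ct^2)G^{-1}.$$

Fix a small $t$. The two remaining inequalities follow from (2.2). ∎

## 4. Examples

**Pointwise constraints.** Let $d=2$, $h=0$, $y_0\ne0$, and let $\zeta$ be smooth. For each $\varepsilon$, problem (2.1) belongs to the class considered in [7]. Writing $\asymp$ for two-sided bounds with deterministic constants, Theorems 3.8 and 3.9 give, almost surely for small $\varepsilon$,

$$\|\nabla S_\varepsilon u\|_{L^\infty}\asymp|\log\varepsilon|^{\frac12-\frac2\pi\arctan\sqrt{a_-/a_+}},\qquad\|y_\varepsilon\|\asymp|\log\varepsilon|^{-\frac12+\frac2\pi\arctan\sqrt{a_-/a_+}}.$$

In the first relation $u\ne0$ is any fixed element of $L^q(\Omega)$, $q>2$. The exponent depends on the distribution of the grains only through the ratio of its extreme values. For $a_+=3a_-$ we have $\lambda=2/3$, and the optimal state decays like $|\log\varepsilon|^{-1/6}$.

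**The planar random checkerboard.** Let $y_0\ne0$ and $h=\varepsilon|\log\varepsilon|^\nu$ with $\nu\ge0$. There are three regimes.

- For $\nu<1/2$, the optimal state has norm of order $|\log\varepsilon|^{-(1/2-\nu)(1-\lambda)}$.
- For $\nu=1/2$, its norm stays bounded away from zero, but the gradient of every limit state remains strictly below $\delta$.
- For $\nu>1/2$, it converges to $\bar y$.

Thus it is not enough that each cell contains more and more grains. If the homogenized constraint is active, their number must grow faster than $|\log\varepsilon|$.

**Resolved discretizations.** Let $h\ge\varepsilon$. Suppose that $S_\varepsilon$ in (2.1) is replaced by a linear approximation whose $H^1$-error is at most $\varepsilon^2\|u\|_{L^q}$. Since $S_\varepsilon:L^q\to H^1_0$ is compact, a convergent conforming Galerkin method has this property on a sufficiently fine mesh. The cell means of the gradient then change by at most

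$$Ch^{-d/2}\varepsilon^2\|u\|_{L^q}\le C\varepsilon^{1/2}\|u\|_{L^q}.$$

This is absorbed by the error terms in the proofs, so Theorems 3.4, 3.6 and 3.9 remain valid.
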